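\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}

\title{\bf A Short Proof of the Optimality of Shrinkage\\ for Robust Subspace Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A denoiser that works well under random noise can fail under worst-case perturbations. For Gaussian signals in a $d$-dimensional subspace, Krainovic, Soltanolkotabi, and Heckel showed that, as $d\to\infty$, the most robust symmetric linear denoiser is an explicit multiple of the projection onto the subspace. In this paper, we give an elementary proof of their theorem that takes about one page. It tests every linear denoiser on the same perturbation, chosen so that the denoiser cancels from the resulting lower bound. The proof does not require symmetry, and it bounds the excess risk in every dimension by $2/d$ times the signal energy. Two short variations identify the minimizer for finite $d$ and show that nonlinear denoisers are asymptotically no better.
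\end{abstract}

\section{Introduction}

Reconstruction methods are usually trained to have a small average error, which need not protect them against adversarial changes of the measurement. Krainovic, Soltanolkotabi, and Heckel~\cite{KSH23} studied whether adding Gaussian noise during training, known as jittering, provides this protection. Their theory rests on one theorem, which determines the best robust linear denoiser in a subspace model.

The problem is as follows. A signal $x\in\R^n$ is observed as $y=x+z$, where $z$ is Gaussian noise. An adversary who knows $x$ and $y$ adds a vector of Euclidean norm at most $\epsilon$ to the measurement. An estimator $f$ is therefore judged by its robust risk
\begin{equation}\label{eq:risk}
R_\epsilon(f)=\E\Big[\sup_{\norm{e}\le\epsilon}\norm{f(y+e)-x}^2\Big].
\end{equation}
For a general linear estimator $f(y)=Hy$ the supremum has no closed form, and most of the proof in~\cite{KSH23} is spent on handling it. In this work, we show that it never has to be computed.

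\paragraph{Theoretical results.}
We first give a new proof of \cite[Theorem~1]{KSH23}. We exhibit a random unit vector $u$ and an admissible perturbation $e$, neither of which depends on $H$, such that $y+e$ is uncorrelated with $u$. Then
\[
\E\langle u,\,x-H(y+e)\rangle=\E\langle u,x\rangle\qquad\text{for every matrix }H,
\]
so every linear estimator has robust risk at least $(\E\langle u,x\rangle)^2$. By the triangle inequality, the scaled projection attains this value up to a factor $1+O(1/d)$.

Second, we use the same construction to find the minimizer in finite dimension and to extend the lower bound to nonlinear estimators. The proof of the theorem does not depend on these two additions.

\section{Related work}

\paragraph{The original proof.}
The lower bound in~\cite{KSH23} first reduces the problem to the signal subspace. It then rewrites the inner maximization by strong duality for a nonconvex quadratic program, and diagonalizes the estimator, which uses symmetry. Joint convexity of a rational function, repeated use of Jensen's inequality, and a chi-squared tail bound reduce the eigenvalues to a single scalar. Two minimizations by calculus finish the argument. We know of no other published proof. Ours replaces all of these steps by a comparison of covariances and one use of the Cauchy--Schwarz inequality. The formula for the optimal estimator is due to~\cite{KSH23}, as is the observation that this particular estimator has an explicit worst-case perturbation.

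\paragraph{Robust risk of linear estimators.}
Our upper bound is the standard triangle inequality estimate; see \cite[Lemma~3.3]{ZLHM21} and, in a distributionally robust setting, \cite[Theorem~4.2]{MMBC26}. The robust risk is convex in $H$~\cite{ZLHM21}, so the classical device of averaging over a symmetry group offers another route to the theorem. On that route one still has to classify the invariant matrices, discard the block acting outside the subspace, and solve a scalar optimization problem. The proof below needs neither the averaging nor these steps. For a scalar response the inner maximization is explicit, and Xing, Zhang, and Cheng~\cite{XZC20} determined the minimizer. Their thresholds $\sqrt{2/\pi}$ and $\sqrt{\pi/2}$ are the case $d=1$ of the factors $\kappa$ and $1/\kappa$ in Proposition~\ref{prop:exact}.

\paragraph{Lower bounds from a fixed attack.}
Bounding a minimax risk from below by fixing the adversary's strategy is an old idea. It was used for robust classification of Gaussian data in~\cite{SSTTM18,BCM19}. Saddle points that pair a linear estimator with a Gaussian adversary are known for jamming under an average power constraint~\cite{Bas83} and for estimation over Wasserstein balls~\cite{NSKM19}. Our argument follows this pattern. The difference is that the budget in~\eqref{eq:risk} holds for every realization, so a Gaussian attack is not admissible. We keep the direction of a Gaussian attack and replace its length by its mean length. No result from the works above is used in our proofs.

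\section{Theory for robust denoising in a subspace}

In this section, we state the theorem in a form that holds in every dimension and recover its consequences for jittering. We then turn to the exact minimizer and to nonlinear estimators.

\subsection{Problem setup}

The model is that of~\cite{KSH23}. Let $U\in\R^{n\times d}$ have orthonormal columns, and let $P=UU^T$. The signal is $x=Uc$ and the measurement is $y=x+z$, where $c\sim\N(0,\frac{\sigma_c^2}{d}I)$ and $z\sim\N(0,\frac{\sigma_z^2}{n}I)$ are independent. We allow any $\sigma_c>0$, $\sigma_z\ge0$, and $\epsilon\ge0$, and write $R_\epsilon(H)$ for the robust risk of $f(y)=Hy$. The energies of the noise and of the measurement inside the subspace are
\[
s^2=\sigma_z^2\,\frac dn\qquad\text{and}\qquad\tau^2=\sigma_c^2+s^2 ,
\]
with $s\ge0$. For $0\le t\le\sigma_c$, define
\begin{equation}\label{eq:defs}
q(t)=\sqrt{\tau^2-t^2},\qquad
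\alpha(t)=\frac{\sigma_c}{\tau^2}\Big(\sigma_c-\frac{st}{q(t)}\Big),\qquad
\rho(t)=\frac{\sigma_c}{\tau^2}\big(\sigma_c t+s\,q(t)\big).
\end{equation}
By convention $\alpha(t)=0$ for all $t\ge\sigma_c$. At $t=\sigma_c$ this agrees with the formula if $s>0$, and resolves a $0/0$ if $s=0$. We omit the argument $t$ when it is clear.

\subsection{Linear denoisers}

The following statement contains \cite[Theorem~1]{KSH23}.

\begin{theorem}\label{thm:main}
Let $q,\alpha,\rho$ be evaluated at $t=\min(\epsilon,\sigma_c)$, so that
\[
\alpha=
\begin{dcases}
\frac{\sigma_c^2-\dfrac{\epsilon\,\sigma_c\sigma_z\sqrt{d/n}}{\sqrt{\sigma_c^2+\sigma_z^2d/n-\epsilon^2}}}{\sigma_c^2+\sigma_z^2d/n}
&\text{if }\epsilon<\sigma_c,\\
0&\text{otherwise.}
\end{dcases}
\]
For all $1\le d\le n$ and every matrix $H\in\R^{n\times n}$,
\begin{align}
R_\epsilon(H)&\ge\Big(1-\frac2d\Big)\rho^2
+\frac{q^2}{d}\norm{HP-\alpha P}_F^2+\frac{s^2}{d}\norm{H(I-P)}_F^2,\label{eq:lower}\\
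R_\epsilon(\alpha P)&\le\rho^2\le\sigma_c^2.\label{eq:upper}
\end{align}
In particular, $R_\epsilon(\alpha UU^T)\le\inf_H R_\epsilon(H)+2\sigma_c^2/d$. Thus, as $d\to\infty$, the estimator $\alpha UU^T$ minimizes the robust risk among all linear estimators, and hence among the symmetric ones.
\end{theorem}

The error $2\sigma_c^2/d$ does not depend on $n$, $\sigma_z$, or $\epsilon$, so these may vary arbitrarily with $d$. The two bounds also locate the minimizers. Any $H$ that does at least as well as $\alpha P$ satisfies
\[
q^2\norm{HP-\alpha P}_F^2+s^2\norm{H(I-P)}_F^2\le2\sigma_c^2 .
\]
Since $q\ge s$, for $s>0$ this gives $\norm{H-\alpha P}_F^2/\norm{P}_F^2\le 2\sigma_c^2/(s^2d)$.

The proof of Theorem~\ref{thm:main} is in Appendix~\ref{app:main}. It does not use the following picture, which explains where the formulas~\eqref{eq:defs} come from. Let $s>0$, and view $x$ and $Py$ as points of a plane with inner product $\E\langle\cdot,\cdot\rangle$. Their lengths are $\sigma_c$ and $\tau$. An adversary with mean-square budget $t^2$ can move $Py$ within a disk of radius $t$, and the angle to $x$ is largest at a point where a ray from the origin touches this disk. That point has length $q$. The projection of $x$ onto the ray is $\alpha$ times that point, and the distance from $x$ to the ray is $\rho$. At $t=\sigma_c$ the ray is perpendicular to $x$, and the best estimate is zero.

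\subsubsection{Jittering and the cost in accuracy}

The two consequences drawn in~\cite{KSH23} follow as they do there. Let $\epsilon<\sigma_c$. Training with independent jitter $w\sim\N(0,\sigma_w^2I)$ minimizes $\E\norm{H(y+w)-x}^2$. The normal equations of this least-squares problem are solved by $H=\sigma_c^2(\tau^2+d\sigma_w^2)^{-1}P$, which equals $\alpha P$ for
\[
d\sigma_w^2=\frac{\sigma_c^2}{\alpha}-\tau^2=\frac{s\epsilon\,(s\epsilon+\sigma_cq)}{\sigma_c^2-\epsilon^2}.
\]
This is the noise level of \cite[Corollary~1]{KSH23}. Moreover, by equation~\eqref{eq:residual} below, the standard risk of the robust denoiser is $R_0(\alpha P)=(\rho-\alpha\epsilon)^2=\sigma_c^2s^2/(\tau^2-\epsilon^2)$, which is their robustness-accuracy trade-off.

\subsection{The exact minimizer and nonlinear denoisers}

For finite $d$, the minimizer is still given by the formula in Theorem~\ref{thm:main}, at a slightly different perturbation level. Let $\kappa=\E\sqrt{\chi_d^2/d}$. By~\eqref{eq:kappa} below, $1-2/d\le\kappa^2\le1$.

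\begin{proposition}\label{prop:exact}
If $\sigma_z>0$, then $R_\epsilon$ has a unique minimizer over $\R^{n\times n}$, and it equals $\alpha(\epsilon_d)P$ for some $\epsilon_d\in[\kappa\epsilon,\epsilon/\kappa]$. If $\sigma_z=0$, then $\alpha(\epsilon)P$ is a minimizer whenever $\epsilon<\kappa\sigma_c$ or $\epsilon\ge\sigma_c/\kappa$.
\end{proposition}

On $[0,\sigma_c)$ we have $|\alpha'|=\sigma_cs/q^3\le\sigma_c/q^2$. For fixed $\sigma_c$ and $\epsilon$, the minimizer in the proposition is therefore within $O(1/d)$ of $\alpha(\epsilon)P$ in operator norm, provided that $\epsilon\ne\sigma_c$ or that $s$ is bounded away from zero. In the borderline case $s=0$, $\epsilon=\sigma_c$ there is a tie. Every $aP$ with $0\le a\le1$ then has risk at most $\sigma_c^2=\rho^2$ by the triangle inequality, and so is asymptotically optimal.

Finally, the restriction to linear estimators costs nothing in the limit.

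\begin{proposition}\label{prop:nonlinear}
With $\rho$ as in Theorem~\ref{thm:main}, every Borel function $f\colon\R^n\to\R^n$ satisfies\footnote{The expectation in~\eqref{eq:risk} is well defined, because the strict superlevel sets of the supremum are projections of Borel sets and hence universally measurable.}
$R_\epsilon(f)\ge(1-3d^{-1/3})\rho^2$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:more}.

\section{Conclusion}

In this paper, we showed that a single explicit perturbation certifies the asymptotic optimality of the scaled projection for robust subspace denoising. The resulting proof is elementary, covers non-symmetric estimators, and gives an explicit error in every dimension. We have not addressed the conjecture of~\cite{KSH23} on general forward operators.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first bound the risk of an arbitrary matrix from below, and then the risk of $\alpha P$ from above. Both bounds use the following way of generating the data, which is verified in Section~\ref{app:lemma}.

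\begin{lemma}\label{lem:model}
Let $0\le t\le\sigma_c$. Then $\alpha\ge0$ and $\alpha t\le\rho\le\sigma_c$. If
$g\sim\N\big(0,\tfrac1dP\big)$ and $v\sim\N\big(0,\tfrac{q^2}{d}P+\tfrac{s^2}{d}(I-P)\big)$ are independent, then
\begin{equation}\label{eq:model}
x=\alpha Pv+\rho g,\qquad y=v+tg
\end{equation}
have the joint distribution of the signal and the measurement.
\end{lemma}

The risk depends only on this joint distribution, so we may assume~\eqref{eq:model} with $t=\min(\epsilon,\sigma_c)$. Write $g=ru$ with $r=\norm g$ and $\norm u=1$. Since $g$ is an isotropic Gaussian vector in the subspace, $r$ and $u$ are independent and $dr^2\sim\chi_d^2$. Hence $\E r^2=1$, and $\kappa=\E r$ satisfies
\begin{equation}\label{eq:kappa}
0\le1-\kappa^2=\Var(r)\le\E(r-1)^2\le\E(r^2-1)^2=\frac2d .
\end{equation}

\subsection{Lower bound for an arbitrary matrix}

Take $e=-\kappa t\,u$, which has norm at most $\epsilon$. By~\eqref{eq:model},
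\[
H(y+e)-x=(H-\alpha P)v-b,\qquad\text{where}\quad b=\rho r\,u-t(r-\kappa)Hu .
\]
The factor $r-\kappa$ has mean zero and is independent of $u$, so $\E\langle u,b\rangle=\kappa\rho$, whatever $H$ is. By Cauchy--Schwarz, $\E\norm b^2\ge\kappa^2\rho^2$. Since $v$ is centered and independent of $b$,
\[
R_\epsilon(H)\ \ge\ \E\norm b^2+\E\norm{(H-\alpha P)v}^2
\ \ge\ \kappa^2\rho^2+\frac{q^2}{d}\norm{HP-\alpha P}_F^2+\frac{s^2}{d}\norm{H(I-P)}_F^2 .
\]
With~\eqref{eq:kappa}, this proves~\eqref{eq:lower}.

\subsection{Upper bound for the scaled projection}

By~\eqref{eq:model}, for every $e$,
\begin{equation}\label{eq:residual}
\alpha P(y+e)-x=\alpha Pe-(\rho-\alpha t)g .
\end{equation}
Either $t=\epsilon$ or $\alpha=0$, so $\alpha\epsilon=\alpha t$. For $\norm e\le\epsilon$, the vector~\eqref{eq:residual} therefore has norm at most $\alpha t+(\rho-\alpha t)r$. Expanding the square and using $\E r\le1=\E r^2$ gives
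\[
R_\epsilon(\alpha P)\le\E\big(\alpha t+(\rho-\alpha t)r\big)^2\le\rho^2\le\sigma_c^2 ,
\]
which is~\eqref{eq:upper}. Subtracting~\eqref{eq:lower} from~\eqref{eq:upper} yields the last assertion of the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:model}}\label{app:lemma}

By~\eqref{eq:defs},
\[
\alpha q=\frac{\sigma_c}{\tau^2}(\sigma_cq-st),\qquad \rho=\frac{\sigma_c}{\tau^2}(\sigma_ct+sq).
\]
The first identity also holds at $t=\sigma_c$, where $q=s$ and both sides vanish. Since $q^2+t^2=\sigma_c^2+s^2=\tau^2$, we get
\[
\alpha^2q^2+\rho^2=\frac{\sigma_c^2(\sigma_c^2+s^2)(q^2+t^2)}{\tau^4}=\sigma_c^2,
\qquad
\alpha q^2+\rho t=\frac{\sigma_c^2(q^2+t^2)}{\tau^2}=\sigma_c^2 .
\]
The centered Gaussian pair~\eqref{eq:model} thus has
\[
\E[xx^T]=\E[xy^T]=\frac{\sigma_c^2}{d}P,\qquad
\E[yy^T]=\frac{\tau^2}{d}P+\frac{s^2}{d}(I-P)=\frac{\sigma_c^2}{d}P+\frac{\sigma_z^2}{n}I ,
\]
and these are the covariances of the signal and the measurement. Finally, $s\le q$ and $t\le\sigma_c$ give $0\le\alpha\le\sigma_c^2/\tau^2$. Hence $\alpha t\le\sigma_c^2t/\tau^2\le\rho$, while $\rho\le\sigma_c$ follows from $\alpha^2q^2+\rho^2=\sigma_c^2$. \qed

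\section{Additional proofs}\label{app:more}

Both proofs apply Lemma~\ref{lem:model} with a slightly different value of $t$. We keep the notation $g=ru$.

\subsection{Proof of Proposition~\ref{prop:exact}}

Let $\eta=\min(\epsilon,\sigma_c/\kappa)$ and $\beta(t)=\rho(t)-t\alpha(t)\ge0$. On the nonempty interval $J=[\kappa\eta,\ \min(\eta/\kappa,\sigma_c)]$, consider
\[
F(t)=\E\big[(\beta r+\alpha\eta)(tr-\eta)\big]=\beta\cdot(t-\kappa\eta)+\alpha\eta\cdot(\kappa t-\eta).
\]
At the left endpoint, the first term is zero and the second is nonpositive. At the right endpoint, the first term is nonnegative and the second is zero, because $\kappa t=\eta$ or $\alpha=0$. If $s>0$, then $F$ is continuous and so has a zero $t\in J$. If $s=0$ and $\epsilon<\kappa\sigma_c$, then $t=\epsilon/\kappa$ is a zero, with $\alpha=1$ and $\beta=0$. If $s=0$ and $\epsilon\ge\sigma_c/\kappa$, then $t=\sigma_c$ is a zero, with $\alpha=0$. In both noiseless cases $\alpha(t)=\alpha(\epsilon)$.

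Fix this $t$. If $\eta=\epsilon$, put $\epsilon_d=t$. If $\eta<\epsilon$, then $J=\{\sigma_c\}$ and $\alpha(t)=0=\alpha(\epsilon)$, and we put $\epsilon_d=\epsilon$. In either case $\epsilon_d\in[\kappa\epsilon,\epsilon/\kappa]$, $\alpha=\alpha(\epsilon_d)$, and $\alpha\eta=\alpha\epsilon$.

Now take the admissible perturbation $e=-\eta u$. By~\eqref{eq:model} and~\eqref{eq:residual},
\[
y+e=v+(tr-\eta)u,\qquad h:=\alpha P(y+e)-x=-(\beta r+\alpha\eta)u .
\]
By~\eqref{eq:residual}, no admissible perturbation gives $\alpha P$ an error of norm larger than $\beta r+\alpha\epsilon=\norm h$. Thus $R_\epsilon(\alpha P)=\E\norm h^2$. For any matrix $D$, the independence of $v$, $r$, and $u$ gives
\[
\E\langle h,D(y+e)\rangle=-F(t)\,\E\langle u,Du\rangle=0 .
\]
Using also that $v$ is centered and independent of $(r,u)$, and that $q\ge s$, we obtain
\[
R_\epsilon(\alpha P+D)\ \ge\ \E\norm h^2+\E\norm{D(y+e)}^2
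\ \ge\ R_\epsilon(\alpha P)+\E\norm{Dv}^2
\ \ge\ R_\epsilon(\alpha P)+\frac{s^2}{d}\norm D_F^2 .
\]
Hence $\alpha P$ is a minimizer, and it is the only one if $s>0$. \qed

\subsection{Proof of Proposition~\ref{prop:nonlinear}}

Let $t_0=\min(\epsilon,\sigma_c)$ and $\delta=d^{-1/3}$, and apply Lemma~\ref{lem:model} with $t=\sqrt{1-\delta}\,t_0$. On the event $A=\{(1-\delta)r^2\le1\}$, the perturbation $e=-tg$ is admissible and $y+e=v$. Therefore
\[
R_\epsilon(f)\ \ge\ \E\Big[\ind_A\,\norm{f(v)-\alpha(t)Pv-\rho(t)g}^2\Big]\ \ge\ \rho(t)^2\,\E[\ind_A r^2].
\]
For the second inequality, condition on $v$ and expand the square. The cross term vanishes because $g$ is independent of $v$ and $\E[\ind_Ag]=0$ by symmetry.

Outside $A$ we have $r>1$ and $r^2-1>\delta r^2$, so $r^2\le r^4\le(r^2-1)^2/\delta^2$. By~\eqref{eq:kappa},
\[
\E[\ind_Ar^2]\ge1-\frac{2}{d\delta^2}=1-2\delta .
\]
Since $q$ is decreasing, \eqref{eq:defs} gives $\rho(t)\ge\sqrt{1-\delta}\,\rho(t_0)$. Altogether,
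\[
R_\epsilon(f)\ge(1-\delta)(1-2\delta)\rho(t_0)^2\ge(1-3\delta)\rho(t_0)^2,
\]
as claimed. \qed

\end{document}
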